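# Hardness Beyond Factor 2 for the Weighted α-Neighbor K-Center Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the α-neighbor K-center problem, K centers are placed in a metric space so that every vertex without a center has α centers nearby. In the weighted version, the distances from each vertex are scaled by its weight. The problem has a 2-approximation if all weights are equal, and also if α = 1. For the general case, Khuller, Pless and Sussmann gave a 3-approximation.

We show that their factor cannot be lowered to 2 for any α ≥ 2, unless P = NP. For every α ≥ 3 it is NP-hard to achieve any constant factor below $1+2\cos(2\pi/7)=2.246\ldots$. For α = 2 we prove a lower bound of 2.153. We also give an algorithm whose factor is $(1+\sqrt{13})/2=2.302\ldots$ for α = 2 and is less than 3 for every fixed α. Thus, if P ≠ NP, the approximation threshold lies strictly between 2 and 3 for every fixed α ≥ 2.

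## 1. Introduction

The α-neighbor K-center problem with weights is a facility location problem in which customers differ in importance and each needs backup facilities. The input is a finite metric space $(V,d)$, a positive weight $w(v)$ for each vertex, and an integer K. A vertex that receives a center needs nothing more. Every other vertex is charged its weighted distance to the α-th closest center. The objective is

$$\min_{S\subseteq V,\ |S|\le K}\ \max_{u\in V-S}\ w(u)\cdot \min_{A\subseteq S,\ |A|=\alpha}\ \max_{a\in A} d(u,a).$$

A ρ-approximation is a polynomial time algorithm that opens at most K centers and comes within a factor ρ of this minimum.

For α = 1 and equal weights, factor 2 is achievable [4, 5], and no smaller factor is possible unless P = NP [6]. Plesník [9] showed that factor 2 survives the addition of weights. It also survives the addition of fault tolerance. Krumke [8] obtained factor 4 for equal weights and any α, and this was reduced to 2 by Khuller, Pless and Sussmann [7] and by Chaudhuri, Garg and Ravi [1].

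When both features are present, Khuller, Pless and Sussmann obtain factor 3 [7, Theorem 3.2]. We know of no later improvement on this bound, and of no lower bound above 2. Hardness of factors below 3 is known when centers are restricted to given suppliers (see [7]) or have opening costs [2]. Those results do not apply here, since every vertex can receive a center at the same cost.

### 1.1. Our Results

We prove that weights and fault tolerance together are strictly harder to approximate than either one alone, unless P = NP. We also prove that 3 is not the right answer for any fixed α. In the table, the lower bounds assume P ≠ NP and are rounded down. The upper bounds are rounded up.

| α-neighbor K-center with weights | Previous bounds | New lower bound | New upper bound |
|---|---|---|---|
| α = 2 | 2 and 3 | 2.153 | 2.303 |
| α = 3 | 2 and 3 | 2.246 | 2.658 |
| fixed α ≥ 4 | 2 and 3 | 2.246 | $\rho_\alpha<3$ |

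The hard instances use only a constant number of distinct weights, depending on α and the factor. The bounds do not meet, and $\rho_\alpha$ tends to 3 as α grows. The exact thresholds remain open.

The lower bounds exploit the two roles of a center: it exempts its own vertex, and it counts toward the requirements of other vertices. We use these roles to build a finite example with a small gap between exact and approximate service. We then connect many copies of the example by the hard hypergraphs of Dinur, Guruswami, Khot and Regev [3]. Chuzhoy et al. [2] earlier used such hypergraphs for K-center with asymmetric distances or with costs.

The algorithm combines the rounds of the unweighted algorithm of [7] with the weight ordering of their weighted algorithm.

## 2. Lower Bounds for α-Neighbor K-Center with Weights

We specify weights through *radii* $r(v)=1/w(v)$. Throughout this section, $s>1$ is rational, $s^3\le 2$, and $\rho=1+s$. A vertex $c$ *sees* a vertex $v\ne c$ if $d(c,v)<\rho\, r(c)$. A solution therefore has value less than ρ exactly when every vertex without a center sees α centers.

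### 2.1. From gadgets to hardness

A *gadget* is a finite graph, with its shortest path distance, whose vertices are *clients*, *sites* and *anchors*. Each client $c$ has a positive rational radius $r(c)$, a *demand* $D(c)\in\{1,\dots,\alpha\}$, and a *list* of sites and other clients. It is joined by an edge of length $r(c)$ to each vertex on its list, and to each of $\alpha-D(c)$ anchors of its own. There are no other edges. In the final instance, anchors will be forced to hold centers, and sites will have so little weight that their requirements are trivial.

A gadget also has finitely many *events*. An event $E$ is a set of clients together with a rational *rate* $\theta_E>0$. We impose two conditions.

- **(G1)** No client sees an anchor of another client.
- **(G2)** A client that belongs to an event has at least one anchor and is on no list.

We compare two kinds of solution. Each is a set $S$ of clients and sites.

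*Exact solutions.* Let the events occur independently, $E$ with probability $1-e^{-\theta_E}$. A client is *excused* if it belongs to an event that occurs. The set $S$ is *exact* if every unexcused client $c\notin S$ has $D(c)$ members of $S$ within distance $r(c)$. Let the random variable OPT be the minimum size of an exact solution.

*Relaxed solutions.* The set $S$ is *relaxed* if every client $c\notin S$ sees $D(c)$ members of $S$. Here nobody is excused. Instead, each client has a *discount*

$$\varphi(c)=D(c)\sum_{E\ni c}\theta_E .$$

The *price* of $S$ is $|S|-\varphi(S)$, where $\varphi(S)$ is the total discount of the clients in $S$.

The gadget *has a gap* if every relaxed solution has price greater than $\mathbb E[\mathrm{OPT}]$. To turn a gap into hardness we use the following result.

**Theorem 2.1** (Dinur, Guruswami, Khot and Regev [3])**:** *Fix $k\ge3$ and $\delta>0$. Given a hypergraph with $n$ vertices and edges of size at most $k$, it is NP-hard to distinguish between these cases.*

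- *YES: some set of at most $(\frac1{k-1}+\delta)n$ vertices meets every edge.*
- *NO: every set of more than $\delta n$ vertices contains an edge.*

The construction in [3] has weighted vertices. The form above follows by the usual replication of vertices in proportion to their weights.

**Lemma 2.2:** *If some gadget has a gap, then it is NP-hard to distinguish instances of the α-neighbor K-center problem with weights whose optimum is at most 1 from those whose optimum is at least ρ.*

**Proof.** Let $P$ be the minimum price of a relaxed solution, and fix a rational μ with $\mathbb E[\mathrm{OPT}]<\mu<P$. Let Φ be the total discount of all clients. Choose a large constant $k$ for which every $k\theta_E$ is an integer, and put $\delta=1/k^2$. Take a hypergraph from Theorem 2.1 with vertex set $U$. We may assume that $n=|U|\ge k^2$.

*Construction.* Give each event $E$ its own $k\theta_E$ *slots*, and let $J$ be the set of all slots. Make one copy of the gadget for every $\tau\in U^J$. The number of copies, $W=n^{|J|}$, is polynomial in $n$.

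For each slot $j$, each client $c$ in the event of that slot, and each $i\in\{1,\dots,D(c)\}$, attach a new vertex $(\tau,j,c,i)$ to $c$ in copy τ by an edge of length $r(c)$. We call this vertex a *port* and call $c$ its *owner*. In each copy, $c$ owns $k\varphi(c)$ ports.

Fixing $j,c,i$ and all coordinates of τ except $\tau_j$ gives a *line* of $n$ ports, which we identify with $U$. The lines partition the ports. For each line and each hyperedge, add a *checker* of radius $s\,r(c)$. Join it by edges of that length to the ports of the hyperedge and to $\alpha-1$ new anchors.

Let Δ be ρ times the largest radius of a client or checker. Use the shortest path metric truncated at Δ. The truncation does not affect what clients and checkers see. Give sites and ports radius Δ, and give anchors a radius so small that they see nothing. If there are $A$ anchors in total, set

$$K=A+\lfloor W(\Phi+\mu)\rfloor .$$

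*The YES case.* After adding vertices if necessary, there is a set $C$ meeting all hyperedges whose density $\pi=|C|/n$ satisfies $\frac1k\le\pi\le\frac1{k-1}+\delta$. Open all anchors, and all ports $(\tau,j,c,i)$ with $\tau_j\in C$. This serves every checker, site and port, and uses $Wk\pi\Phi$ ports.

Say that $E$ occurs in copy τ if $\tau_j\in C$ for some slot $j$ of $E$. In that case every $c\in E$ is served by its anchors and ports. Complete each copy with a minimum exact solution for the events that occur in it.

For a uniformly random τ the events are independent, and $E$ has probability $1-(1-\pi)^{k\theta_E}\ge1-e^{-\theta_E}$. Additional events cannot increase OPT. So the number of centers is at most

$$A+W\bigl(k\pi\Phi+\mathbb E[\mathrm{OPT}]\bigr).$$

Since $k\pi=1+O(1/k)$, we have used at most K centers when $k$ is large.

*The NO case.* Let $S$ be any set of centers with value less than ρ. It contains every anchor. We first determine what clients and checkers see.

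A path that starts at a client $c$ and leaves its copy of the gadget must first reach a port. If that port has another owner, then the path so far is as long as a path in the gadget to an anchor of that owner. By (G1) and (G2), its length is at least $\rho r(c)$. If $c$ is the owner, the path has length at least $r(c)+s\,r(c)=\rho r(c)$ on reaching a checker. Hence $c$ sees only its own ports and what it saw in the gadget.

Now take a checker whose ports are owned by copies of $c$. All edges at these ports, at their owners and at the checkers of the line have length at least $r(c)$. A path of three edges from the checker therefore has length at least $(s+2)r(c)\ge\rho s\,r(c)$. So the checker sees only its anchors, its ports, their owners, and checkers that share a port with it.

Let $S_\tau$ consist of the clients and sites of copy τ that are in $S$, together with the clients of that copy that own a port in $S$. Then $S_\tau$ is a relaxed solution. If $S$ contains $Q$ checkers, we have

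$$|S|\ge A+Q+\sum_\tau|S_\tau| .$$

Call a port of copy τ *exposed* if its owner is not in $S_\tau$. On any line, the exposed ports that are adjacent to no checker in $S$ contain no hyperedge. Otherwise the checker of that hyperedge would lie outside $S$ and see only $\alpha-1$ centers. Each line thus has at most $\delta n$ such ports. Counting all exposed ports gives

$$\sum_\tau k\bigl(\Phi-\varphi(S_\tau)\bigr)\le kQ+\delta Wk\Phi .$$

The last two inequalities imply $|S|\ge A+W\bigl(P+(1-\delta)\Phi\bigr)$. This exceeds K when $k$ is large. □

### 2.2. Any α ≥ 3

Let $1<s<2\cos(2\pi/7)$. The upper limit is the positive root of $s^3+s^2=2s+1$, so we have $s^3<2$ and $\rho s<2+1/s$. We can therefore choose rationals $1=r_0<r_1<\dots<r_L=s^3$ with

$$\rho s\,r_{i+1}\le(2+1/s)\,r_i\qquad(0\le i<L).\tag{1}$$

Take a complete α-ary tree of depth $L$, with root $o$, $N=\alpha^L$ leaves and $M$ internal nodes. The tree serves only to index the vertices of the gadget. The integer $m\ge\alpha$ and the rational $\varepsilon>0$ will be chosen in the proof of Lemma 2.4.

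The table below defines the gadget. The index $v$ ranges over internal nodes, and $i$ is the depth of $v$. The index $v'$ ranges over the children of $v$, and ℓ over the leaves. Also $1\le j\le\alpha-1$, $1\le a\le m$, and $A$ ranges over the $(\alpha-1)$-element subsets of $\{1,\dots,m\}$. Vertices named $e$, $g$, $h$ or $y$ are sites. The last column is justified in Lemma 2.3.

| Client | Radius | Demand | List | May also see |
|---|---|---|---|---|
| $x_{v,j}$ | $r_i/s$ | 1 | $e_{v,j,a}$ for all $a$ | nothing |
| $t_v$ | $r_i$ | α | $b_v$, $h_v$, all $e_{v,j,a}$ | all $x_{v,j}$ |
| $q_{v,A}$ | $s\,r_i$ | $\alpha-1$ | all $e_{v,j,a}$ with $a\notin A$ | $t_v$, all $x_{v,j}$, all $q_{v,A'}$ |
| $b_v$ | $s\,r_{i+1}$ | α | all $h_{v'}$ | all $t_{v'}$, $t_v$, $h_v$, all $e_{v,j,a}$ |
| $z$ | $s$ | 1 | $h_o$, $y_0$ | $t_o$ |
| $u$ | $s^2$ | 1 | $y_0$, all $y_\ell$ | $z$ |
| $t_\ell$ | $s^3$ | 1 | $h_\ell$, $y_\ell$, $g_\ell$ | $u$ |
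| $p_\ell$ | $s^4$ | 1 | $g_\ell$ | $t_\ell$ |

There are three kinds of event.

- For each $a$, the event $G_a$ has rate $1/(2\alpha^2)$ and consists of all $q_{v,A}$ with $a\in A$.
- For each leaf ℓ, the event $E_\ell=\{z,p_\ell\}$ has rate $N\varepsilon$.
- The event $E_*$ has rate ε and consists of $u$ and all $p_\ell$.

Condition (G2) holds. The nonzero discounts are

$$\varphi(q_{v,A})=\frac{(\alpha-1)^2}{2\alpha^2}<\frac12,\qquad \varphi(z)=N^2\varepsilon,\qquad \varphi(u)=\varepsilon,\qquad \varphi(p_\ell)=(N+1)\varepsilon .$$

The idea is as follows. A relaxed solution would like to collect the discounts of $u$ and all the $p_\ell$, and to serve $z$ from the root of the tree. But inequality (1) keeps $x_{v,j}$ out of sight of $b_v$. We will see that this passes the obligation from the root down to some leaf, where a discount is lost.

**Lemma 2.3:** *Apart from its own anchors and its list, a client sees only vertices in the last column of its row. In particular, (G1) holds.*

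**Proof.** Consider a simple path of length less than $\rho r(c)$ that starts at a client $c$.

Suppose first that it begins with an edge to a site on the list of $c$. A second edge must lead to a client $c'$ that shares this site and has $r(c')<s\,r(c)$. By inspection, every such $c'$ appears in the last column, is on no list, and has $r(c')\ge r(c)/s^2$. All edges at $c'$ then have length $r(c')$. A third edge would bring the total to at least $(1+2/s^2)r(c)\ge\rho r(c)$, which is too long.

Apart from edges to anchors, the only other possible first edge is $t_vb_v$, of length $r_i$. If the path starts at $t_v$, a second edge would give length $r_i+s\,r_{i+1}>\rho r_i$. If it starts at $b_v$, a second edge reaches $h_v$ or some $e_{v,j,a}$. A third edge would give length at least $(2+1/s)r_i$, which is at least $\rho r(b_v)$ by (1). □

Put $Z=\alpha M+N+1$.

**Lemma 2.4:** *For suitable ε and $m$, we have $\mathbb E[\mathrm{OPT}]<Z-N^2\varepsilon$, while every relaxed solution has price at least $Z-N^2\varepsilon$.*

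**Proof.** Let $\Lambda=(N^2+1)\varepsilon$, the total rate of $E_*$ and the events $E_\ell$. Choose ε so small that $\Lambda^2\le\varepsilon/2$ and the discounts of $z$, $u$ and all $p_\ell$ sum to at most $1/2$. Then choose $m$ so large that $\alpha^2M\exp(-m/(2\alpha^2))\le\varepsilon/4$.

*Exact solutions.* Suppose some $G_a$ occurs, and fix such an $a$. Open $e_{v,j,a}$ for all $v$ and $j$. These $(\alpha-1)M$ centers serve all $x_{v,j}$ and all unexcused $q_{v,A}$. Each $t_v$ with $v$ internal needs one more center. We can finish in one of three ways.

- In every case, we may open all $b_v$, all $g_\ell$, and $y_0$. The total is $Z$.
- If $E_\ell$ occurs, we may open all $b_v$, the site $y_\ell$, and all $g_{\ell'}$ with $\ell'\ne\ell$. The total is $Z-1$.
- If $E_*$ occurs, we may open the $h$-site of every node, leaves included. Each $b_v$ is then served by the sites of its α children, and $z$ is served by $h_o$. The total is $Z-1$.

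If no $G_a$ occurs, we instead open $e_{v,j,a}$ for all $v$, $j$ and all $a\le\alpha$, and finish in the same way. Every $A$ omits one of these values of $a$, so all $q_{v,A}$ are served. This takes at most $\alpha^2M$ extra centers. Hence

$$\mathbb E[\mathrm{OPT}]\le Z-(1-e^{-\Lambda})+\frac\varepsilon4\le Z-\Lambda+\frac{\Lambda^2}2+\frac\varepsilon4\le Z-N^2\varepsilon-\frac\varepsilon2 .$$

*Relaxed solutions.* Let $S$ be relaxed. Write $X_{v,j}$ for the set consisting of $x_{v,j}$ and its list. By Lemma 2.3, the following hold.

- The set $S$ meets every $X_{v,j}$, because of $x_{v,j}$.
- It has at least α members in $R_v=\{t_v,b_v,h_v\}\cup\bigcup_jX_{v,j}$. If $t_v\in S$, this follows from the previous point. Otherwise $t_v$ must see α members, and it sees only vertices of $R_v$ besides anchors.
- It meets $R_\ell=\{p_\ell,g_\ell,t_\ell\}$, because of $p_\ell$.
- It meets $R_*=\{u,z,y_0\}\cup\{y_\ell:\ell\text{ a leaf}\}$, because of $u$.

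The regions $R_v$, $R_\ell$ and $R_*$ are disjoint and account for $Z$ members of $S$. So $S$ contains at most $|S|-Z$ clients $q_{v,A}$. If $|S|>Z$, then $\varphi(S)\le(|S|-Z)/2+1/2\le|S|-Z$, and the price is at least $Z$.

Assume now that $|S|=Z$. Every region holds exactly its minimum number of members, and $S$ contains no $q_{v,A}$ and no leaf site $h_\ell$. We must show that $\varphi(S)\le N^2\varepsilon$.

Call a node $v$ of the tree *active* if $t_v$ or $h_v$ is in $S$. We claim that an active internal node has an active child. For such a node, $S\cap R_v$ consists of one of $t_v,h_v$ and one member of each $X_{v,j}$. In particular, $b_v\notin S$.

Suppose the members in the sets $X_{v,j}$ were all sites, say $e_{v,j,a_j}$. Choose $A$ containing every $a_j$. Then $q_{v,A}$ sees no member of $S$ except possibly $t_v$, although its demand is $\alpha-1\ge2$. This is impossible, so some $x_{v,j}$ is in $S$. Since $b_v$ does not see $x_{v,j}$, it sees at most $\alpha-1$ members of $S\cap R_v$. It must therefore see some $t_{v'}$ or $h_{v'}$ in $S$, which proves the claim.

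Finally, consider the single member of $S\cap R_*$.

- *It is $u$.* Then $z$ must see $t_o$ or $h_o$ in $S$, so the root is active. By the claim, some leaf ℓ is active. Thus $t_\ell\in S$ and $p_\ell\notin S$, and $\varphi(S)\le\varepsilon+(N-1)(N+1)\varepsilon=N^2\varepsilon$.
- *It is $z$ or $y_0$.* For every leaf ℓ, the requirement of $t_\ell$ forces $t_\ell$ or $g_\ell$ into $S$. So no $p_\ell$ is in $S$, and $\varphi(S)\le N^2\varepsilon$.
- *It is some $y_\ell$.* The same argument excludes $p_{\ell'}$ for all $\ell'\ne\ell$, so $\varphi(S)\le(N+1)\varepsilon\le N^2\varepsilon$. □

**Theorem 2.5:** *For every fixed α ≥ 3, it is NP-hard to approximate the α-neighbor K-center problem with weights within any constant less than $1+2\cos(2\pi/7)$.*

**Proof.** Choose a rational $s\in(1,2\cos(2\pi/7))$ for which $1+s$ exceeds the given constant. The gadget has a gap by Lemma 2.4, so Lemma 2.2 applies. □

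### 2.3. α = 2

The clients $q_{v,A}$ are of no use when α = 2, since $t_v$ alone satisfies them. We use a different and smaller gadget. Let $\sigma=1.1537\ldots$ be the positive root of $s^4+s^3=2s+1$, and let $1<s<\sigma$. Then

$$\rho s^2\le 2+1/s.\tag{2}$$

In the table, $i\in\{1,2\}$, and the sites are $e,f_i,g_i,h_i,y_i$.

| Client | Radius | Demand | List | May also see |
|---|---|---|---|---|
| $x$ | $1/s$ | 1 | $e$ | nothing |
| $t$ | 1 | 2 | $e,f_1,f_2,b$ | $x$ |
| $z_i$ | $s$ | 1 | $f_i,g_i,h_i$ | $t$ |
| $b$ | $s^2$ | 2 | $f_1,f_2,h_1,h_2$ | $t,e,z_1,z_2$ |
| $p_i$ | $s^2$ | 1 | $g_i$ | $z_i$ |
| $q_i$ | $s^3$ | 1 | $h_i,y_i$ | $z_i,b$ |
| $u_i$ | $s^4$ | 1 | $y_i$ | $q_i$ |

The last column and (G1) follow as in Lemma 2.3, with (2) in place of (1). There is one new case, the path $q_i,h_i,b$, because $b$ is on a list. A third edge would give this path length at least $s^3+s^2+1\ge s^3+2s\ge\rho s^3$, so it cannot be extended.

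There are four events, each of rate $\theta=1/20$:

$$F_i=\{p_1,p_2,u_{3-i}\},\qquad T_i=\{x,p_i,u_i\}\qquad(i=1,2).$$

Condition (G2) holds. The nonzero discounts are $\varphi(x)=2\theta$, $\varphi(p_i)=3\theta$ and $\varphi(u_i)=2\theta$.

**Theorem 2.6:** *It is NP-hard to approximate the 2-neighbor K-center problem with weights within any constant less than $1+\sigma$.*

**Proof.** By Lemma 2.2, it suffices to show that the gadget has a gap for every rational $s\in(1,\sigma)$.

The set $\{e,b,g_1,g_2,y_1,y_2\}$ is always exact. If $F_i$ occurs, then $\{e,f_i,h_{3-i},y_i\}$ is exact. If $T_i$ occurs, then $\{t,h_i,g_{3-i},y_{3-i}\}$ is exact; here $b$ is served by $h_i$ and by $t$, which is at distance 1. Thus

$$\mathbb E[\mathrm{OPT}]\le6-2(1-e^{-4\theta})\le6-8\theta+16\theta^2<6-7\theta .$$

Let $S$ be relaxed. Because of $x$, it meets $\{x,e\}$. Because of $t$, it then has at least two members in $R=\{x,e,t,f_1,f_2,b\}$. It also meets each of the four sets $\{p_i,g_i,z_i\}$ and $\{u_i,y_i,q_i\}$. So $|S|\ge6$. If $|S|\ge7$, its price is at least $7-12\theta>6$.

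Suppose $|S|=6$. Then all these counts are attained exactly, and $h_1,h_2\notin S$. We show that $\varphi(S)\le7\theta$.

If $b\in S$, then $t,f_1,f_2\notin S$. The requirement of $z_i$ forces $z_i$ or $g_i$ into $S$, so neither $p_i$ is in $S$. Hence $\varphi(S)\le6\theta$.

If $b\notin S$, then $u_i\in S$ implies $z_i\in S$, since nothing else can serve $q_i$. So the pair $p_i,u_i$ contributes at most $2\theta$ when $z_i\in S$, and at most $3\theta$ otherwise. If $x\notin S$, this gives $\varphi(S)\le6\theta$. If $x\in S$, then $b$ sees at most one member of $S\cap R$, so some $z_i$ is in $S$. This gives $\varphi(S)\le2\theta+2\theta+3\theta=7\theta$. □

## 3. An Algorithm for α-Neighbor K-Center with Weights

We now show that for fixed α the lower bounds cannot be raised to 3, unless P = NP. Assume $K<|V|$, as the problem is otherwise trivial. The optimum is then one of the values $w(u)d(u,v)$ with $u\ne v$. We try these values $R$ in increasing order, and return the first solution that has at most K centers.

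For a given $R$, put $r(v)=R/w(v)$ and $B(v)=\{u:d(u,v)\le r(v)\}$. For a parameter $\rho\in(2,3)$, define

$$\lambda_1=1,\qquad\lambda_{j+1}=\frac{\lambda_j(2+\lambda_j)}{\rho}.$$

This sequence is strictly increasing. We use $\rho=\rho_\alpha$, defined as follows.

- For α = 2, it solves $\lambda_2=\rho-1$. This gives $\rho_2=(1+\sqrt{13})/2$.
- For α ≥ 3, it solves $\lambda_\alpha=\rho/2$. The left side is continuous and decreasing in ρ. It exceeds 1 at ρ = 2 and equals 1 at ρ = 3, so there is a unique solution in $(2,3)$. For example, $\rho_3<2.658$ is the positive root of $\rho^4=12\rho+18$.

In both cases $\lambda_\alpha\le\rho-1$. Say that a center $x$ *covers* $v$ if $d(x,v)\le\rho r(v)$. Every vertex passes through α rounds, at times proportional to its radius.

STAGGERED ROUNDS ALGORITHM($R$).

```
S = ∅.
for all steps (v, j) with v ∈ V and 1 ≤ j ≤ α,
        in non-decreasing order of λ_j · r(v), do
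    if v ∉ S and fewer than j centers of S cover v
        set S = S ∪ {v}.
end-proc
```

If $x$ is opened before some step of $v$, then $r(x)\le\lambda_\alpha r(v)\le(\rho-1)r(v)$. This gives the following fact.

(∗) *If $x$ is opened before some step of $v$, and $B(x)$ meets $B(v)$, then $x$ covers $v$.*

For $t\in S$, let $X(t)$ be the set of centers opened before $t$ whose balls meet $B(t)$. Let $Y(t)$ be the set of centers opened after $t$ that lie in $B(t)$.

**Lemma 3.1:** *Every $t\in S$ satisfies $|X(t)|+|Y(t)|\le\alpha-1$.*

**Proof.** Let $t$ be opened at step $(t,j)$. By (∗), $|X(t)|\le j-1$. So we may assume that $Y(t)$ is nonempty. Let $b$ be its last member to be opened.

We first show that $b$ is covered by at least $|X(t)|$ centers opened before $t$. This is trivial for $j=1$, so let $j\ge2$. If step $(b,j-1)$ precedes $(t,j)$, then $b$ was covered by $j-1$ centers at that step, since it was not opened.

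Otherwise $\lambda_{j-1}r(b)\ge\lambda_jr(t)$. The vertex $t$ was covered by at least $j-1$ centers at step $(t,j-1)$, and by at most $j-1$ at step $(t,j)$. Hence every $x\in X(t)$ was opened before step $(t,j-1)$, and so $r(x)\le\lambda_{j-1}r(t)$. It follows that

$$d(b,x)\le2r(t)+r(x)\le(2+\lambda_{j-1})r(t)=\rho\,\frac{\lambda_j}{\lambda_{j-1}}\,r(t)\le\rho r(b).$$

Thus all of $X(t)$ covers $b$.

Next we show that $2r(t)\le\rho r(b)$. For α ≥ 3, this follows from $r(t)\le\lambda_\alpha r(b)$ and $\lambda_\alpha=\rho/2$. For α = 2, it suffices to prove $r(b)\ge r(t)$. If this failed, step $(b,1)$ would precede the opening of $t$, so some center earlier than $t$ would cover $b$. By (∗), $t$ also covers $b$. Then $b$ would never have been opened.

It follows that every center in $B(t)$ covers $b$. When $b$ is opened, it is therefore covered by $|X(t)|$ centers earlier than $t$, by $t$ itself, and by the other $|Y(t)|-1$ members of $Y(t)$. A vertex is opened only if at most $\alpha-1$ centers cover it. □

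**Theorem 3.2:** *For every fixed α ≥ 2, the algorithm is a $\rho_\alpha$-approximation for the α-neighbor K-center problem with weights, where $\rho_\alpha<3$.*

**Proof.** After step $(v,\alpha)$, the vertex $v$ is a center or is covered by α centers. So the value of $S$ is at most $\rho R$. The algorithm runs in polynomial time, since ρ and the $\lambda_j$ are fixed algebraic numbers. It remains to prove that $|S|\le|S^*|$ for every solution $S^*$ of value at most $R$. The counting below adapts the deletion argument of [7, Theorem 3.1].

Begin with the set $S-S^*$. Choose its last opened member $t$, and remove the group $A(t)$ of all remaining members whose balls meet $B(t)$, including $t$. Repeat until nothing remains. The balls of the chosen vertices are pairwise disjoint.

A chosen vertex $t$ is not in $S^*$, so $B(t)$ contains a set $O(t)$ of α centers of $S^*$. The sets $A(t)-\{t\}$ and $O(t)\cap S$ are disjoint subsets of $X(t)\cup Y(t)$. By Lemma 3.1,

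$$|A(t)|\le\alpha-|O(t)\cap S|=|O(t)-S|.$$

The sets $O(t)$ are pairwise disjoint. Summing over the chosen vertices gives $|S-S^*|\le|S^*-S|$, and hence $|S|\le|S^*|$. □

## References

[1] S. Chaudhuri, N. Garg and R. Ravi, "The p-neighbor k-center problem", *Information Processing Letters*, Vol 65:131–134, (1998).

[2] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer and J. Naor, "Asymmetric k-center is log* n-hard to approximate", *Journal of the ACM*, Vol 52:538–551, (2005).

[3] I. Dinur, V. Guruswami, S. Khot and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover", *SIAM Journal on Computing*, Vol 34:1129–1146, (2005).

[4] T. Gonzalez, "Clustering to minimize the maximum intercluster distance", *Theoretical Computer Science*, Vol 38:293–306, (1985).

[5] D. Hochbaum and D. B. Shmoys, "A best possible heuristic for the k-center problem", *Mathematics of Operations Research*, Vol 10:180–184, (1985).

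[6] W. L. Hsu and G. L. Nemhauser, "Easy and hard bottleneck location problems", *Discrete Applied Mathematics*, Vol 1:209–216, (1979).

[7] S. Khuller, R. Pless and Y. J. Sussmann, "Fault tolerant K-center problems", University of Maryland manuscript. Journal version in *Theoretical Computer Science*, Vol 242:237–245, (2000). Theorem numbers refer to the manuscript.

[8] S. O. Krumke, "On a generalization of the p-center problem", *Information Processing Letters*, Vol 56:67–71, (1995).

[9] J. Plesník, "A heuristic for the p-center problem in graphs", *Discrete Applied Mathematics*, Vol 17:263–268, (1987).
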